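\documentclass[11pt]{article}
\usepackage[margin=1.1in, a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{On the recovery of low-dimensional structure\\ by unregularized ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the population risk of ReLU networks without bias, for rotation-invariant inputs and a positively homogeneous target that depends only on the projection of its input onto a sub-space $H$. We show that this risk obeys an elliptic maximum principle. As a consequence, at any depth and width and with no regularization, every local minimum computes a function of that projection alone. For two-layer networks, we prove that the critical points lacking this property are strict saddles when the network has a linear skip connection or non-negative output weights, and for plain networks outside an explicit exceptional case. For semialgebraic targets, gradient flow therefore removes the irrelevant directions from almost every initialization in a standard region. With signed output weights and no penalty, this holds unless the parameters tend to infinity. With non-negative output weights, or arbitrarily weak dropout, it holds unconditionally, and wide networks recover $H$ exactly for the targets they can approximate.
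\end{abstract}

\section{Introduction}

Neural networks are expected to find the few directions of the input that matter for a task and to ignore the others. The statistical benefit of doing so is well understood~\cite{bach}. It is much less clear why gradient-based training should do it. Guarantees for general targets typically train the layers in stages~\cite{abbe,damian} or rely on a weight decay term that pulls the irrelevant weights to zero~\cite{mousavi,tsik1}. Hajjar and Chizat~\cite{hc} asked what plain gradient flow does. For infinitely wide two-layer ReLU networks, they observed that the predictor depends on the irrelevant directions at finite times, and conjectured that this dependence disappears in the long run.

We address this question at finite width. Convergence to a global minimum is not a possible route there: the risk has spurious local minima~\cite{safran}, and the target usually cannot be represented. A network that is stuck might well use the irrelevant coordinates to smooth its activation function. We show that this never happens at a local minimum, however large the risk. The reason is similar to Earnshaw's theorem in electrostatics. Along suitable deformations of the first layer, the risk solves an elliptic equation, and such a function has no local minimum unless it is constant.

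\subsection{Problem setting}\label{sec:setting}

Let $d\geq 2$, let $x\sim\mathcal N(0,I_d)$, and let $H\neq\R^d$ be a linear sub-space. We write $x^H$ and $x^\perp$ for the orthogonal projections of $x$ onto $H$ and $H^\perp$.

\begin{definition}[Adapted function]
A function $f:\R^d\to\R$ is \emph{adapted} if $f(x)=f(x^H)$ for all $x$. The \emph{index space} of $f$ is the smallest sub-space $K$ such that $f(x)$ depends only on the projection of $x$ onto $K$.
\end{definition}

Throughout, the target $f^*$ is continuous, positively $1$-homogeneous and adapted. The risk of a predictor $f$ is $\frac12\E[(f^*(x)-f(x))^2]$.

\paragraph{Two-layer networks.}
Let $\sigma(z)=\max(0,z)$. With $a_j\in\R$ and $b_j,v\in\R^d$, we consider plain networks, networks with a skip connection, and non-negative networks:
\begin{align}
f_\theta(x)&=\textstyle\sum_{j=1}^m a_j\,\sigma(b_j^\top x), \tag{P}\label{P}\\
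f_\theta(x)&=\textstyle\sum_{j=1}^m a_j\,\sigma(b_j^\top x)+v^\top x, \tag{S}\label{S}\\
f_\theta(x)&=\textstyle\sum_{j=1}^m a_j^2\,\sigma(b_j^\top x). \tag{N}\label{N}
\end{align}
Here $\theta$ collects all the parameters, and $F(\theta)$ is the risk of $f_\theta$. Neuron $j$ is \emph{active} if $a_j\neq0$. For~\eqref{P} we also consider
\begin{equation}\label{eq:dropout}
F_\lambda(\theta)=F(\theta)+\lambda\textstyle\sum_j a_j^2\|b_j\|^2 .
\end{equation}
This is the expected risk under dropout when each hidden unit is kept with probability $p$ and rescaled by $1/p$, with $\lambda=(1-p)/(4p)$. Unless dropout is mentioned, $\lambda=0$.

\paragraph{Gradient flow and initialization.}
All parameters are trained together by
\begin{equation}\label{eq:gf}
\dot\theta_t=-\nabla F_\lambda(\theta_t),\qquad
\theta_0\in\Omega:=\{\theta:\ a_j^2<q\|b_j\|^2\text{ for all }j\},
\end{equation}
where $q=1$ for~\eqref{P} and~\eqref{S}, and $q=2$ for~\eqref{N}. The set $\Omega$ is invariant and keeps the flow away from the singularities $b_j=0$ (Appendix~\ref{app:flow}). For $d\geq3$, the usual fan-in initialization lies in $\Omega$ with probability tending to one as $m\to\infty$.

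\paragraph{Comment on the assumptions.}
By homogeneity, taking $x$ uniform on the unit sphere as in~\cite{hc} only divides the risk by $d$. Centered label noise only adds a constant. Admissible targets include the function $\|x^H\|$ studied in~\cite{hc} and bias-free ReLU teachers of any depth with first-layer weights in $H$. No condition is placed on their Hermite coefficients. Homogeneity of $f^*$ cannot simply be dropped: if $f^*\equiv1$ and $H=\{0\}$, the only adapted network is zero, and a single neuron does better.

\subsection{Summary of contributions}

\begin{itemize}
\item In Section~\ref{sec:max}, we prove that every local minimum of the unregularized risk is adapted, for ReLU networks of any depth and width (Theorem~\ref{th:deep}). With two layers, either all the neurons lie in $H$ or the network is optimal among networks of all widths (Corollary~\ref{cor:neurons}).
\item In Section~\ref{sec:saddle}, we show that the non-adapted critical points of~\eqref{S} and~\eqref{N} are strict saddles. The same holds for~\eqref{P}, except possibly when all the neurons are at pairwise angles below $2\pi/3$ (Theorem~\ref{th:saddle}). For semialgebraic targets, this exception is confined to finitely many values of the linear part of the target (Theorem~\ref{th:generic}).
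\item In Section~\ref{sec:flow}, we deduce that gradient flow removes the irrelevant directions (Theorem~\ref{th:flow}) and that wide networks recover $H$ exactly (Theorem~\ref{th:wide}).
\end{itemize}
These results are qualitative and concern the population risk. For signed networks with no penalty, we do not exclude that the parameters tend to infinity. We also do not settle the conjecture of~\cite{hc} in its original infinite-width form.

\subsection{Related work}

\paragraph{Infinite-width dynamics.}
Hajjar and Chizat~\cite{hc} reduce the mean-field dynamics for adapted targets to a lower-dimensional equation, and support their conjecture numerically for $f^*(x)=\|x^H\|$. The global optimality theorems of~\cite{cb,petit} assume that the flow converges and need an initial measure with large support, while the rates of~\cite{cccf} are local. None of these describes the long-time limit at a fixed finite width.

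\paragraph{Low-dimensional structure.}
Mousavi-Hosseini et al.~\cite{mousavi} prove that the first layer converges to $H$ when the weight decay exceeds a threshold. The closest work to ours is that of Tsikouras et al.~\cite{tsik1}. They use Stein's lemma to relate the Hessian in the biases to the gradient in the weights. They deduce that, with trained unpenalized biases and any positive weight decay, the first-layer weights lie in $H$ at every second-order stationary point. Both papers cover non-homogeneous targets and give rates, which we do not.

Our Lemma~\ref{lem:pde} is a bias-free counterpart of the identity in~\cite{tsik1}. In their argument the negative curvature is proportional to the weight decay, so it gives no conclusion at zero penalty. That case is our main subject, and it requires the maximum principle and two rigidity arguments. Without a penalty, alignment is proved in~\cite{tsik2} for a linear target and a small initialization.

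\paragraph{Teacher--student landscapes.}
Tian~\cite{tian} shows that critical points outside the span of the teacher are not isolated when that span has codimension at least two. \c{S}im\c{s}ek et al.~\cite{simsek} locate the critical points of a one-neuron student in the span of an orthogonal teacher. Zimmermann et al.~\cite{zimmermann} study the landscape and the learning of the teacher's sub-space with non-negative output weights and a skip connection. For teachers of rank at most two, they show that every such local minimum is an exact fit. The non-negative case is the easiest one for us too, and most of our work concerns mixed signs and depth.

\subsection{Notations}

We write $\partial_e$ for the derivative in the direction $e$, and $B$ for the matrix with rows $b_j^\top$. We denote by $\mathcal F$ the closed linear span, and by $\mathcal F_+$ the closed convex cone, generated in the Gaussian $L^2$ space by the functions $x\mapsto\sigma(b^\top x)$. Both contain $\|x^H\|$, which is a positive multiple of the average of $\sigma(u^\top x)$ over unit vectors $u\in H$.

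\section{A maximum principle for the population risk}\label{sec:max}

Fix a unit vector $e\in H^\perp$. For $h\in\R^d$, let
\[
T_hx:=x+(h^\top x)\,e,\qquad \mathcal D_e:=\{h\in\R^d:\ 1+h^\top e>0\}.
\]
Replacing the first layer $B$ by $BT_h$ moves $b_j$ to $b_j+(b_j^\top e)h$ and turns the predictor $f$ into $f\circ T_h$. Since $f^*\circ T_h=f^*$, the new risk is $\E[\ell(T_hx)]$ with $\ell=\frac12(f^*-f)^2$.

\begin{lemma}[Elliptic equation for the risk]\label{lem:pde}
Let $\ell:\R^d\to\R$ be continuous and positively $2$-homogeneous. Then $U(h):=\E[\ell(T_hx)]$ is continuous on $\R^d$ and real-analytic on $\mathcal D_e$, where it satisfies
\begin{equation}\label{eq:pde}
(1+h^\top e)\,\Delta U(h)=d\;\partial_eU(h).
\end{equation}
If $U$ has a local minimum at $0$, then it is constant on the closure of $\mathcal D_e$.
\end{lemma}

\begin{proof}
Continuity follows from dominated convergence. Suppose first that $\ell$ is smooth away from the origin, so that $\partial_e^2\ell$ is bounded and $0$-homogeneous. As $\|x\|$ and $x/\|x\|$ are independent,
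\[
\Delta U(h)=\E\big[\|x\|^2\,(\partial_e^2\ell)(T_hx)\big]=d\;\E\big[(\partial_e^2\ell)(T_hx)\big].
\]
Gaussian integration by parts in the direction $e$ gives
\[
\partial_eU(h)=\E\big[(e^\top x)\,(\partial_e\ell)(T_hx)\big]=(1+h^\top e)\,\E\big[(\partial_e^2\ell)(T_hx)\big],
\]
which proves~\eqref{eq:pde} in this case. For general $\ell$, the change of variables $y=T_hx$ and polar coordinates yield
\[
U(h)=\frac{C_d}{1+h^\top e}\int_{\mathbb S^{d-1}}\ell(y)\,\|T_h^{-1}y\|^{-d-2}\,\dd y,\qquad h\in\mathcal D_e .
\]
The kernel is analytic in $h$, uniformly in $y$. Hence $U$ is analytic, and~\eqref{eq:pde} passes to uniform limits of $\ell$ on the sphere. Finally, if $0$ is a local minimum, the strong maximum principle~\cite[Theorem~3.5]{gt} makes $U$ constant near $0$. Analyticity and continuity extend this to $\overline{\mathcal D_e}$.
\end{proof}

Call $\Psi:\R^m\to\R$ \emph{piecewise linear} if it is continuous, and linear on each of finitely many polyhedral cones covering $\R^m$. Every bias-free ReLU network has the form $f(x)=\Psi(Bx)$ for such a $\Psi$, including networks with residual connections or max-pooling after the first layer.

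\begin{theorem}[Local minima are adapted]\label{th:deep}
Let $\Psi$ be piecewise linear and let $\gamma\geq0$. If $B\in\R^{m\times d}$ is a local minimizer of
\[
B\mapsto\tfrac12\E\big[(f^*(x)-\Psi(Bx))^2\big]+\tfrac\gamma2\|B\|_F^2,
\]
then $x\mapsto\Psi(Bx)$ is adapted. If $\gamma>0$, every row of $B$ lies in $H$.
\end{theorem}

The theorem applies in particular to local minima with respect to all the layers. By Lemma~\ref{lem:pde}, the networks $f\circ T_h$ with $h\in\overline{\mathcal D_e}$ all have the same risk, and it remains to show that they are the same function. On the boundary of $\mathcal D_e$, the risk is a dual Radon transform of the squared residual. We invert this transform and then use piecewise linearity. The details are in Appendix~\ref{app:deep}.

With two layers we can also locate the neurons.

\begin{corollary}[Alignment or global optimality]\label{cor:neurons}
Let $\theta$ be a local minimizer of $F$ for~\eqref{P}. Then either $b_j\in H$ for all $j$, or $f_\theta$ is the orthogonal projection of $f^*$ onto $\mathcal F$.
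\end{corollary}

\begin{proof}
By Theorem~\ref{th:deep}, $R=f^*-f_\theta$ is adapted. Let $g(b)=\E[R(x)\sigma(b^\top x)]$, and suppose that $b_j^\top e>0$ for some unit $e\in H^\perp$. For small $h$, the parameters $(a,BT_h)$ are close to $\theta$ and give the same predictor, so they are local minimizers too. Their derivative in $a_j$ vanishes, which means that $g(b_j+(b_j^\top e)h)=0$. Lemma~\ref{lem:pde} with $\ell(x)=R(x)\sigma(b_j^\top x)$ extends this to all $h\in\overline{\mathcal D_e}$, so $g=0$ on $\{b:b^\top e\geq0\}$. Since $g$ is invariant under the reflection that sends $e$ to $-e$, we get $g\equiv0$, that is, $R\perp\mathcal F$.
\end{proof}

For instance, if $\dim H\geq2$ then $\|x^H\|$ belongs to $\mathcal F$ but is not piecewise linear. For this target, all the neurons lie in $H$ at every local minimum of every finite width.

\begin{remark}
With biases the equation becomes parabolic, and a weaker conclusion holds for every adapted $f^*\in L^2$. Let $(B,\beta)$ be a local minimizer of the risk of $\Psi(Bx+\beta)$, with $\Psi$ Lipschitz. Let $\phi(\eta)$ be the conditional risk given $x^\perp=\eta$. For $y\in H^\perp$ and $s>0$, the quantity $\E[\phi(y+\sqrt s\,x^\perp)]$ is the risk of another such network. It is an analytic solution of the heat equation with a local minimum at $(y,s)=(0,1)$, so it is constant by the parabolic maximum principle. Letting $s\to0$ shows that $\phi$ is constant. Hence projecting the rows of $B$ onto $H$ leaves the risk unchanged.
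\end{remark}

\section{Strict saddles for two-layer networks}\label{sec:saddle}

Non-adapted critical points do exist. An example is $f^*(x)=\|x^H\|$ with $H\neq\{0\}$, one neuron $b_1\in H^\perp$, and the best output weight. Gradient flow can converge to a degenerate saddle from an open set of initializations, so Theorem~\ref{th:deep} is not enough to control the dynamics. We need a direction of negative curvature.

\begin{definition}[Second-order stationary point]
A point $\theta$ with all $b_j\neq0$ is \emph{second-order stationary} if $\nabla F_\lambda(\theta)=0$ and $\nabla^2F_\lambda(\theta)\succeq0$. The other critical points with all $b_j\neq0$ are \emph{strict saddles}.
\end{definition}

The objective is $C^2$ near such points by Lemma~\ref{lem:c2}.

\begin{theorem}[Second-order stationary points are adapted]\label{th:saddle}
Let $\theta$ be a second-order stationary point of $F$. Then $f_\theta$ is adapted in each of the following cases:
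\begin{enumerate}[(i)]
\item the model is~\eqref{S};
\item the model is~\eqref{P}, and two of the $b_j$, active or not, make an angle of at least $2\pi/3$;
\item the model is~\eqref{N}, or it is~\eqref{P} with all $a_j\geq0$.
\end{enumerate}
In case (iii), all the active neurons lie in $H$.
\end{theorem}

The proof, given in Appendix~\ref{app:saddle}, has two steps. At a critical point, \eqref{eq:pde} says that the Hessian has zero trace on the deformations $T_h$. If the Hessian is positive semi-definite, these deformations must lie in its kernel. This yields equations on $\partial_ef_\theta$ in which the target no longer appears. The second step shows that these equations have no non-zero solution.

\begin{lemma}[Rigidity of step networks]\label{lem:rigid}
Let $u_1,\dots,u_n$ be unit vectors with $u_1^\top u_2\leq-1/2$, and let $\psi(x)=\sum_jc_j\one_{\{u_j^\top x>0\}}$ with $c_j\in\R$. If
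\[
\E\big[\psi(x)\,\sigma(u_j^\top x)\,x\big]=0\qquad\text{for all }j,
\]
then $\psi=0$ almost everywhere.
\end{lemma}

We do not know whether the angle condition is necessary. The next theorem shows that it can be dropped for most tame targets.

\begin{assumption}[Semialgebraic target]\label{ass:sa}
The graph of $f^*$ is a semialgebraic set.
\end{assumption}

This holds for $\|x^H\|$ and for ReLU teachers of any depth.

\begin{theorem}[Finitely many exceptions]\label{th:generic}
Under Assumption~\ref{ass:sa}, consider~\eqref{P} with width $m$. There are finite sets $\mathcal E_m\subset H$ and $\Lambda_m\subset(0,\infty)$ with the following properties.
\begin{enumerate}[(i)]
\item For the target $f^*(x)+\tau^\top x$ with $\tau\in H\setminus\mathcal E_m$, every second-order stationary point of $F$ gives an adapted predictor.
\item For the target $f^*$ and $\lambda\in(0,\infty)\setminus\Lambda_m$, all the active neurons lie in $H$ at every second-order stationary point of $F_\lambda$.
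\end{enumerate}
\end{theorem}

In particular, (ii) covers all sufficiently small positive dropout rates.

\section{Learning the sub-space by gradient flow}\label{sec:flow}

\subsection{Networks of any width}

\begin{theorem}[Gradient flow removes the irrelevant directions]\label{th:flow}
Under Assumption~\ref{ass:sa}, for every $m$ and Lebesgue-almost every $\theta_0\in\Omega$, the flow~\eqref{eq:gf} behaves as follows.
\begin{enumerate}[(i)]
\item For~\eqref{N}, it converges, and all the active neurons of the limit lie in $H$.
\item For~\eqref{P} with dropout $\lambda\in(0,\infty)\setminus\Lambda_m$, the same conclusion holds.
\item For~\eqref{S}, either $\|\theta_t\|\to\infty$ or the flow converges to an adapted network.
\item For~\eqref{P}, either $\|\theta_t\|\to\infty$ or the flow converges. The limit is adapted, except possibly if its $m$ input weights make pairwise angles below $2\pi/3$. For the target $f^*(x)+\tau^\top x$ with $\tau\in H\setminus\mathcal E_m$, the limit is always adapted.
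\end{enumerate}
\end{theorem}

The proof (Appendix~\ref{app:flow}) combines Section~\ref{sec:saddle} with two standard tools, Kurdyka's gradient inequality and the avoidance of strict saddles.

\begin{remark}
If a signed network is adapted, the jumps of its gradient show that $\sum_{j:\,b_j\in L}a_j\|b_j\|=0$ for every line $L\not\subset H$ through the origin. The neurons outside $H$ therefore cancel, up to a linear function. Such cancellations do occur, even at zero risk~\cite{tsik2}.
\end{remark}

\subsection{Exact recovery by wide networks}

A narrow network may use only part of $H$. A wide one has a small risk, so it must use all of $H$.

\begin{theorem}[Exact recovery of $H$]\label{th:wide}
Let $d\geq3$, and let $f^*$ satisfy Assumption~\ref{ass:sa} and have index space $H\neq\{0\}$. Assume that $f^*\in\mathcal F_+$ for~\eqref{N}, and that $f^*\in\mathcal F$ otherwise. Initialize independently $a_j\sim\mathcal N(0,1/m)$ and $b_j,v\sim\mathcal N(0,I_d/d)$. For every $\varepsilon>0$, the following hold with probability tending to one as $m\to\infty$.
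\begin{enumerate}[(i)]
\item For~\eqref{N}, and for~\eqref{P} with a fixed dropout $\lambda>0$ outside the countable set $\bigcup_m\Lambda_m$, the flow converges to a point $\theta_\infty$ such that
\[
F(\theta_\infty)\leq\varepsilon\qquad\text{and}\qquad\operatorname{span}\{b_j:\ a_j\neq0\}=H .
\]
\item For~\eqref{S}, either $\|\theta_t\|\to\infty$ or the flow converges to a network with risk at most $\varepsilon$ and index space $H$. The same holds for~\eqref{P} when $f^*(x)=\|x^H\|$ and $\dim H\geq2$.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof (Appendix~\ref{app:wide}) shows that the risk falls below $\varepsilon$ within a time independent of $m$. During that time the first layer, whose Frobenius norm is about $\sqrt m$, moves by $O(1)$. The network thus starts as a random feature model and still ends with an exactly low-dimensional predictor. For $f^*(x)=\|x^H\|$ and $\dim H\geq2$, the limit risk is positive, so this structure is not a by-product of an exact fit.
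\end{remark}

\section{Conclusion}

For homogeneous targets and rotation-invariant inputs, no regularization is needed to remove the irrelevant directions: (i) local minima of ReLU networks of any depth ignore them, (ii) for two layers, the critical points that use them are strict saddles, up to the exception in Theorem~\ref{th:saddle}, and (iii) gradient flow almost never converges to these saddles. It remains open to treat trajectories that tend to infinity, to remove the angle condition, and to obtain rates. Rates that are uniform in the width would be a natural route to the infinite-width conjecture of~\cite{hc}.

\appendix
\section*{Appendix}

\section{Additional notations and preliminary results}\label{app:prelim}

Given a unit vector $e\in H^\perp$, we write $x=z+\xi e$ with $z\in e^\perp$ and $\xi\in\R$. The residual is $R=f^*-f_\theta$.

\begin{lemma}[Regularity]\label{lem:c2}
In all three models, $F_\lambda$ is $C^2$ on $\{\theta:\ b_j\neq0\text{ for all }j\}$.
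\end{lemma}

\begin{proof}
Let $\phi$ be continuous and positively $1$-homogeneous. For $b\neq0$, the gradient of $b\mapsto\E[\phi(x)\sigma(b^\top x)]$ is $\E[\phi(x)\one_{\{b^\top x>0\}}x]$. Choose coordinates $x=(y,t)\in\R^{d-1}\times\R$ in which $b=(w,s)$ has $s>0$. The gradient then equals
\[
\frac1{\sqrt{2\pi}}\;\E_y\int_{-w^\top y/s}^\infty\phi(y,t)\,(y,t)\,e^{-t^2/2}\,\dd t .
\]
We may differentiate the lower limit under the expectation. The resulting derivative is jointly continuous in $b$ and $\phi$, with the uniform norm on the sphere for $\phi$. Taking $\phi=f^*$ handles the terms involving the target.

Taking $\phi(x)=\sigma(\tilde b^\top x)$ shows that the pure second derivatives of $\E[\sigma(b^\top x)\sigma(\tilde b^\top x)]$ are jointly continuous for $b,\tilde b\neq0$. So is the mixed derivative $\E[\one_{\{b^\top x>0\}}\one_{\{\tilde b^\top x>0\}}xx^\top]$. The objective is a polynomial in these functions and in the parameters.
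\end{proof}

Below, ``definable'' refers to the o-minimal structure $\R_{\mathrm{an,exp}}$. We use the following known results.

\begin{enumerate}[(F1)]
\item The integral over the unit ball of a continuous semialgebraic function of $(x,\text{parameters})$ is a definable function of the parameters~\cite{clr}. By homogeneity, the risk is a constant times such an integral. So under Assumption~\ref{ass:sa} the objective is definable, jointly in $\theta$, $\lambda$ and the linear term $\tau$.
\item Derivatives of definable functions, and sets described from them by first-order formulas, are definable. If $\mathcal B\subset\R^n\times\R^{n'}$ is definable and its projection to $\R^n$ is infinite, then $\mathcal B$ contains a $C^1$ curve $(\tau(t),\theta(t))$ with $\tau'(t)\neq0$. This follows from cell decomposition, definable choice and the monotonicity theorem~\cite{vdd}.
\item Let $G$ be $C^1$ and definable near $\theta^*$. There is an increasing $\varphi$, continuous on some $[0,\eta)$ and $C^1$ on $(0,\eta)$, with $\varphi(0)=0$, such that $\varphi'(G-G(\theta^*))\|\nabla G\|\geq1$ at all points near $\theta^*$ where $0<G-G(\theta^*)<\eta$~\cite{kurdyka}.
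\item Let $g$ be a $C^1$ map of an open subset of $\R^n$ to itself whose differential is everywhere invertible. The set of points whose iterates converge to a fixed point at which the differential has an eigenvalue of modulus greater than one is Lebesgue-null~\cite{lee}.
\end{enumerate}

\section{Proof that local minima are adapted: Theorem~\ref{th:deep}}\label{app:deep}

Write $f(x)=\Psi(Bx)$ and fix a unit $e\in H^\perp$. Let $\ell(x)=\frac12(f^*(x)-f(x))^2+\frac\gamma2\|Bx\|^2$. The objective at $BT_h$ is $U(h)=\E[\ell(T_hx)]$, so $U$ is constant on $\overline{\mathcal D_e}$ by Lemma~\ref{lem:pde}.

\paragraph{First step: large dilations.}
As $s\to\infty$,
\[
s^{-2}\,U((s-1)e)=\E[\ell(z/s+\xi e)]\longrightarrow\tfrac12\big(\ell(e)+\ell(-e)\big).
\]
The left-hand side tends to zero and $\ell\geq0$, so $\ell(\pm e)=0$. If $\gamma>0$ this gives $Be=0$, which proves the theorem in that case.

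From now on $\gamma=0$. We have $f(\pm e)=f^*(\pm e)=0$, so $f$ vanishes on the line $\R e$. Let $\Sigma$ be the unit sphere of $e^\perp$. As $f$ is Lipschitz, $\ell(\omega+\eta e)$ is bounded over $\omega\in\Sigma$ and $\eta\in\R$.

\paragraph{Second step: boundary values.}
For $p\in e^\perp$, the point $h=p-e$ is on the boundary of $\mathcal D_e$, and $T_hx=z+(p^\top z)e$. Polar coordinates in $z$ show that
\begin{equation}\label{eq:radon}
p\longmapsto\int_\Sigma\ell\big(\omega+(p^\top\omega)e\big)\,\dd\omega\quad\text{is constant on }e^\perp .
\end{equation}
When $d=2$, the integral is a sum over two points.

\paragraph{Third step: inversion.}
Let $Y\in C^\infty(\Sigma)$. Let $\zeta$ be a Schwartz function on $\R$ whose Fourier transform $\hat\zeta$ has compact support in $(0,\infty)$. Define a Schwartz function $\varphi$ on $e^\perp$ by $\hat\varphi(r\omega)=\hat\zeta(r)Y(\omega)$ for $r\geq0$ and $\omega\in\Sigma$. Then $\int\varphi=0$.

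The image of the measure $\varphi(p)\,\dd p$ under $p\mapsto p^\top\omega$ has Fourier transform
\[
r\in\R\longmapsto\hat\varphi(r\omega)=\hat\zeta(r)Y(\omega)+\hat\zeta(-r)Y(-\omega).
\]
Its density is therefore $\zeta(\eta)Y(\omega)+\zeta(-\eta)Y(-\omega)$. Integrate~\eqref{eq:radon} against $\varphi$, use Fubini's theorem, and change $(\omega,\eta)$ into $(-\omega,-\eta)$ in the second term. This gives
\[
\int_\Sigma Y(\omega)\int_\R L_\omega(\eta)\,\zeta(\eta)\,\dd\eta\,\dd\omega=0,
\qquad L_\omega(\eta):=\ell(\omega+\eta e)+\ell(-\omega-\eta e).
\]
The inner integral is continuous in $\omega$ and $Y$ is arbitrary, so it vanishes for every $\omega$. As $\zeta$ is arbitrary, the distributional Fourier transform of $L_\omega$ vanishes on an open half-line. Since $L_\omega$ is real, it also vanishes on the opposite half-line. Hence $L_\omega$ is a polynomial. It is bounded, so it is constant.

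\paragraph{Fourth step: piecewise linearity.}
We have $2L_\omega=r_+^2+r_-^2$, where $r_\pm(\eta)=f^*(\pm\omega)-f(\pm(\omega+\eta e))$ are continuous and piecewise affine. On an interval where both are affine,
\[
0=L_\omega''=(r_+')^2+(r_-')^2 .
\]
So $f(\omega+\eta e)=f(\omega)$ for all $\omega\in\Sigma$ and $\eta\in\R$. By homogeneity and continuity, $f$ is invariant under translations along $e$. This holds for every unit $e\in H^\perp$, so $f$ is adapted.\qed

\section{Proofs of the strict saddle results of Section~\ref{sec:saddle}}\label{app:saddle}

\subsection{The kernel of the Hessian}

Consider~\eqref{P} or~\eqref{S}, and fix a unit $e\in H^\perp$. Let $X_h$ be the vector in parameter space with components $0$ on $a_j$, $(b_j^\top e)h$ on $b_j$, and $(v^\top e)h$ on $v$. Then $f_{\theta+X_h}=f_\theta\circ T_h$. The derivative of $f_\theta(x)$ along $X_h$ is $(h^\top x)\psi(x)$ for almost every $x$, where
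\begin{equation}\label{eq:psi}
\psi(x):=\partial_ef_\theta(x)=\textstyle\sum_ja_j(b_j^\top e)\,\one_{\{b_j^\top x>0\}}+v^\top e .
\end{equation}
The terms in $v$ are absent for~\eqref{P}.

\begin{lemma}[Null directions]\label{lem:null}
Let $\theta$ be a second-order stationary point of $F_\lambda$. Then $\nabla^2F_\lambda(\theta)X_h=0$ for all $h$. If $\lambda=0$, then
\begin{equation}\label{eq:orth}
\E\big[\psi(x)\,\sigma(b_j^\top x)\,x\big]=0\qquad\text{for all }j,
\end{equation}
and for~\eqref{S} we also have $\E[\psi(x)\,xx^\top]=0$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:pde} applies to $U(h)=F_\lambda(\theta+X_h)$, with $\ell(x)=\frac12R(x)^2+\lambda\sum_ja_j^2(b_j^\top x)^2$. Since $\nabla U(0)=0$, it gives $\Delta U(0)=0$. As $\nabla^2U(0)\succeq0$, we get $X_h^\top\nabla^2F_\lambda(\theta)X_h=0$ for all $h$. A positive semi-definite matrix annihilates every such vector.

Now let $\lambda=0$, and put $G_j=\E[R(x)\one_{\{b_j^\top x>0\}}x]$, so that $\nabla_{b_j}F=-a_jG_j$. We claim that $G_j=0$. If $a_j\neq0$, this is stationarity. If $a_j=0$, the $(b_j,b_j)$ block of the Hessian vanishes. Positive semi-definiteness then forces the $(b_j,a_j)$ block, which equals $-G_j$, to vanish too.

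Differentiating $\partial_{a_j}F=-\E[R(x)\sigma(b_j^\top x)]$ along $X_h$ gives
\[
0=\E\big[(h^\top x)\,\psi(x)\,\sigma(b_j^\top x)\big]-(b_j^\top e)\,h^\top G_j ,
\]
which is~\eqref{eq:orth}. Differentiating $\nabla_vF=-\E[R(x)x]$ along $X_h$ gives the last claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rigid}}

We introduce a quadratic form with only $d+1$ positive directions. Two neurons already provide $d+1$ non-negative directions, and a non-zero $\psi$ would provide one too many.

\paragraph{First step: the quadratic form.}
For locally Lipschitz, positively $2$-homogeneous functions $G$ and $\tilde G$, let
\[
Q(G,\tilde G)=\E\big[2G\tilde G-\nabla G^\top\nabla\tilde G\big],\qquad Q(G)=Q(G,G).
\]
If $G=\sum_iG_i$ is the expansion of $G$ by Hermite degree, then $Q(G)=\sum_i(2-i)\,\E[G_i^2]$. Therefore
\begin{equation}\label{eq:index}
\E[G]=0,\ \ \E[Gx]=0,\ \ Q(G)\geq0\quad\Longrightarrow\quad Q(G)=0\ \text{ and }\ G\text{ is a harmonic polynomial.}
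\end{equation}
Indeed, the hypotheses force $G=G_2=x^\top Mx-\operatorname{tr}M$ for some matrix $M$, and $G(0)=0$ gives $\operatorname{tr}M=0$.

Let $\Phi(x)=\frac12\sum_jc_j\sigma(u_j^\top x)^2$. It has a Lipschitz gradient, and it satisfies $x^\top\nabla\Phi=2\Phi$ and $\Delta\Phi=\psi$ almost everywhere. Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
Q(\Phi,G)=\E[G\,\Delta\Phi]=\E[\psi\,G].
\end{equation}
By hypothesis, $\Phi$ is thus $Q$-orthogonal to the space
\[
\mathcal T:=\operatorname{span}\{\sigma(u_j^\top x)\,h^\top x:\ 1\leq j\leq n,\ h\in\R^d\}.
\]
Since $\Phi\in\mathcal T$, we also have $Q(\Phi)=0$.

\paragraph{Second step: $d+1$ non-negative directions.}
Let $u(\alpha)=(\cos\alpha,\sin\alpha,0,\dots,0)$. Choose coordinates in which $u_1=u(\vartheta/2)$ and $u_2=u(-\vartheta/2)$, with $\vartheta\in[2\pi/3,\pi]$. Set
\[
S_\alpha(x)=\tfrac12\sigma(u(\alpha)^\top x)^2,\qquad S'_\alpha(x)=\sigma(u(\alpha)^\top x)\;u'(\alpha)^\top x .
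\]
By~\eqref{eq:ibp} for a single neuron and polar coordinates in the plane,
\[
Q(S_\alpha,S_\beta)=\tfrac12\E\big[\one_{\{u(\alpha)^\top x>0\}}\sigma(u(\beta)^\top x)^2\big]=\frac{k(\alpha-\beta)}{4\pi}.
\]
Here $k$ is even and $2\pi$-periodic, and on $[0,\pi]$,
\[
k(t)=\pi-t+\sin t\cos t,\qquad k'(t)=-2\sin^2t,\qquad k''(t)=-4\sin t\cos t .
\]
By dominated convergence, $\alpha\mapsto S_\alpha$ is differentiable in the Gaussian Sobolev space $H^1$, with derivative $S'_\alpha$. Hence $4\pi Q(S'_\alpha,S_\beta)=k'(\alpha-\beta)$ and $4\pi Q(S'_\alpha,S'_\beta)=-k''(\alpha-\beta)$.

Consider the following $d+1$ elements of $\mathcal T$:
\[
A_\pm=S_{\vartheta/2}\pm S_{-\vartheta/2},\qquad Z_2=S'_{\vartheta/2}-S'_{-\vartheta/2},\qquad Z_i=\sigma(u_1^\top x)\,x_i\quad(3\leq i\leq d).
\]
For $i\geq3$ we have $Q(Z_i)=2\cdot\frac12-(\frac12+\frac12)=0$, and $Z_i$ is $Q$-orthogonal to the other elements by parity in $x_i$. The function $A_-$ is odd in $x_2$, so it is $Q$-orthogonal to $A_+$ and $Z_2$, which are even in $x_2$. Since $0\leq k(\vartheta)<\pi$,
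\[
2\pi\,Q(A_\pm)=\pi\pm k(\vartheta)>0 .
\]
Finally, the Gram matrix of $(A_+,Z_2)$ for the form $2\pi Q$ is
\[
\begin{pmatrix}\pi+k(\vartheta)&k'(\vartheta)\\ k'(\vartheta)&k''(\vartheta)\end{pmatrix},
\quad\text{with determinant}\quad-4\sin\vartheta\,\big[(2\pi-\vartheta)\cos\vartheta+\sin\vartheta\big].
\]
The bracket is at most $-\pi/2+1<0$, so the determinant is non-negative. Thus $Q\geq0$ on the span of these $d+1$ functions.

\paragraph{Third step: counting dimensions.}
The conditions $\E[G]=0$ and $\E[Gx]=0$ are $d+1$ linear equations. They are therefore satisfied by some
\[
G=\kappa\Phi+\kappa_+A_++\kappa_-A_-+\textstyle\sum_{i=2}^d\beta_iZ_i
\]
whose $d+2$ coefficients are not all zero. By the first two steps, $Q(G)=Q(G-\kappa\Phi)\geq0$. By~\eqref{eq:index}, $G$ is a harmonic polynomial and $Q(G)=0$.

The functions $G$, $\Phi$ and $A_\pm$ are $C^1$, so $\sum_i\beta_iZ_i$ is $C^1$ as well. At a generic point $x$ of the hyperplane $u_1^\perp$, its gradient jumps by
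\[
\Big(\nu\beta_2\,u'(\vartheta/2)^\top x+\textstyle\sum_{i\geq3}\beta_ix_i\Big)u_1,
\]
where $\nu=1$ if $\vartheta<\pi$ and $\nu=2$ if $\vartheta=\pi$. The linear forms appearing here are coordinates on $u_1^\perp$, so all the $\beta_i$ vanish. Then $0=Q(G)=\kappa_+^2Q(A_+)+\kappa_-^2Q(A_-)$ gives $\kappa_\pm=0$. Consequently $\kappa\neq0$, and $\psi=\Delta\Phi=\Delta G/\kappa=0$ almost everywhere.\qed

\subsection{Proof of Theorem~\ref{th:saddle}}

As $f_\theta$ is Lipschitz, it is adapted if $\psi=0$ almost everywhere for each unit $e\in H^\perp$. Let $u_j=b_j/\|b_j\|$.

\paragraph{Case (ii).}
This follows from~\eqref{eq:psi}, \eqref{eq:orth} and Lemma~\ref{lem:rigid}.

\paragraph{Case (i).}
We have $\E[\psi\,xx^\top]=0$ and $\sigma(-t)=\sigma(t)-t$, so~\eqref{eq:orth} also holds with $-u_1$ in place of $b_j$. The constant in~\eqref{eq:psi} equals $(v^\top e)(\one_{\{u_1^\top x>0\}}+\one_{\{-u_1^\top x>0\}})$ almost everywhere. Lemma~\ref{lem:rigid} therefore applies to the list $u_1,-u_1,u_2,\dots,u_m$.

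\paragraph{Case (iii).}
For~\eqref{N}, freeze the inactive neurons and use $a_j^2$ as a local coordinate for the active ones. This gives a second-order stationary point of~\eqref{P} with positive output weights, so it suffices to treat~\eqref{P}.

Take the inner product of~\eqref{eq:orth} with $a_je$ and sum over $j$. We get $\E[\xi\,\phi_z'(\xi)]=0$, where $\phi_z(\xi)=\frac12f_\theta(z+\xi e)^2$. The function $\phi_z$ is convex, because $f_\theta$ is convex and non-negative. With $\tilde\xi$ an independent copy of $\xi$,
\[
\E_\xi[\xi\,\phi_z'(\xi)]=\tfrac12\,\E_{\xi,\tilde\xi}\big[(\xi-\tilde\xi)(\phi_z'(\xi)-\phi_z'(\tilde\xi))\big]\geq0 .
\]
Equality forces $\phi_z$ to be affine, and hence constant since it is non-negative. This holds for almost every $z$, and so for every $z$ by continuity. At $z=0$ it gives
\[
0=f_\theta(e)+f_\theta(-e)=\textstyle\sum_ja_j|b_j^\top e| .
\]
Every active neuron is therefore orthogonal to $e$.\qed

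\subsection{Proof of Theorem~\ref{th:generic}}

\paragraph{Part (i).}
Let $F^\tau$ be the risk for the target $f^*(x)+\tau^\top x$. Let $\mathcal B$ be the set of pairs $(\tau,\theta)$ such that $\tau\in H$, $\theta$ is second-order stationary for $F^\tau$, and $f_\theta$ is not adapted. It is definable by (F1) and (F2). Define $\mathcal E_m$ as its projection on the first factor, and suppose that $\mathcal E_m$ is infinite.

By (F2), $\mathcal B$ contains a $C^1$ curve $(\tau(t),\theta(t))$ with $\tau'\neq0$. At one point of this curve, choose a unit $e\in H^\perp$ for which $\psi$ is not almost everywhere zero. Differentiate the identity $\nabla F^{\tau(t)}(\theta(t))=0$ and take the inner product with $X_h$. By Lemma~\ref{lem:null} the Hessian term drops out, which leaves
\[
\E\big[(\tau'^\top x)(h^\top x)\,\psi(x)\big]=0\qquad\text{for all }h .
\]
Almost everywhere, $\psi$ is the sum of a constant and an odd function, so $\E[\psi\,xx^\top]=\E[\psi]\,I_d$. Taking $h=\tau'$ shows that this matrix is zero. The argument of case (i) above then gives $\psi=0$, a contradiction.

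\paragraph{Part (ii).}
Let $\mathcal B$ be the definable set of pairs $(\lambda,\theta)$ such that $\lambda>0$ and $\theta$ is a second-order stationary point of $F_\lambda$ with an active neuron outside $H$. Let $\Lambda_m$ be its projection on the first factor. If $\Lambda_m$ is infinite, $\mathcal B$ contains a $C^1$ curve with $\lambda'\neq0$. Differentiate $\nabla F_{\lambda(t)}(\theta(t))=0$ and take the inner product with $X_e$. This gives
\[
2\lambda'\textstyle\sum_ja_j^2(b_j^\top e)^2=0
\]
for every unit $e\in H^\perp$, which contradicts the definition of $\mathcal B$.\qed

\section{Proofs of the gradient flow results of Section~\ref{sec:flow}}

\subsection{Proof of Theorem~\ref{th:flow}}\label{app:flow}

\paragraph{First step: global existence.}
The objective is invariant under $(a_j,b_j)\mapsto(c^{-1/q}a_j,\,cb_j)$ for $c>0$. As in~\cite{du}, differentiating at $c=1$ shows that
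\[
\delta_j:=\|b_j\|^2-a_j^2/q
\]
is conserved by the flow. It is positive on $\Omega$, so $\Omega$ is invariant and $\|b_j\|^2\geq\delta_j$. The energy identity and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:move}
\|\theta_t-\theta_0\|^2\leq t\,F_\lambda(\theta_0).
\end{equation}
With Lemma~\ref{lem:c2}, it follows that the flow is unique and defined for all $t\geq0$.

\paragraph{Second step: convergence or divergence.}
If $\|\theta_t\|$ does not tend to infinity, the trajectory has an accumulation point $\theta^*$. It lies in $\Omega$ by the conservation law, and $F_\lambda(\theta_t)$ decreases to $F_\lambda(\theta^*)$. If this value is reached in finite time, the trajectory is constant from then on.

Otherwise, apply (F3) in a small ball around $\theta^*$. Starting from a large time $t$, the length travelled before leaving the ball is at most $\varphi(F_\lambda(\theta_t)-F_\lambda(\theta^*))$, which tends to zero. Choosing $t$ with $\theta_t$ close to $\theta^*$ shows that the trajectory never leaves the ball and has finite length. In both cases it converges to $\theta^*$, which is a critical point.

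\paragraph{Third step: boundedness in cases (i) and (ii).}
For~\eqref{N}, the risk is non-increasing, so $\E[f_\theta]=(2\pi)^{-1/2}\sum_ja_j^2\|b_j\|$ stays bounded. With dropout, $\sum_ja_j^2\|b_j\|^2\leq F_\lambda(\theta_0)/\lambda$. In both cases the relation $\|b_j\|^2=\delta_j+a_j^2/q$ bounds $a_j$ and $b_j$, so the flow converges.

\paragraph{Fourth step: avoiding strict saddles.}
The time-one map of the flow is a $C^1$ map from $\Omega$ to itself with invertible differential. At a critical point, its differential is $\exp(-\nabla^2F_\lambda)$. By (F4), the set of $\theta_0$ whose trajectory converges to a strict saddle is null. For every other $\theta_0$, the limit, if it exists, is second-order stationary. Theorems~\ref{th:saddle} and~\ref{th:generic} give the four conclusions.\qed

\subsection{Proof of Theorem~\ref{th:wide}}\label{app:wide}

The symbols $O_P$ and $o_P$ refer to the limit $m\to\infty$ with $d$ fixed. We have $\mathbb P(|a_j|\geq\|b_j\|)=O(m^{-d/2})$, so $\mathbb P(\theta_0\in\Omega)\to1$ when $d\geq3$. The law of $\theta_0$ has a density, so Theorem~\ref{th:flow} applies almost surely on this event.

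\paragraph{First step: the risk becomes small.}
We use a standard convexity argument on the output layer. Its entropic version, needed for~\eqref{N}, is the mirror descent estimate used for example in~\cite{chizat}.

Approximate $f^*$ by a finite network and smooth its atoms. This gives a continuous function $\varphi$ on the sphere, positive in case~\eqref{N}, such that the predictor
\[
\bar f(x)=\E_{b\sim\mathcal N(0,I_d/d)}\big[\varphi(b/\|b\|)\,\sigma(b^\top x)\big]
\]
has risk at most $\varepsilon/2$. Put $\bar\alpha_j=\varphi(b_j(0)/\|b_j(0)\|)/m$. By the law of large numbers, $\sum_j\bar\alpha_j\sigma(b_j(0)^\top x)$ is at $L^2$ distance $o_P(1)$ from $\bar f$.

Write $\alpha_j=a_j^q$. Let $L_t(\alpha,v)$ be the objective as a function of $(\alpha,v)$, with the first layer frozen at $B_t$. It is convex. The variable $v$ is present only for~\eqref{S}. Since $F_\lambda(\theta_0)=O_P(1)$, \eqref{eq:move} gives $\sup_{t\leq t_1}\|B_t-B_0\|_F=O_P(1)$ for any fixed $t_1$.

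Replacing $B_0$ by $B_t$ changes the network with weights $\bar\alpha$ by at most $\|\bar\alpha\|\,\|B_t-B_0\|_F=O_P(m^{-1/2})$ in $L^2$. Its dropout penalty is $O_P(1/m)$. Therefore
\[
\sup_{t\leq t_1}L_t(\bar\alpha,0)\leq\varepsilon/2+o_P(1).
\]
Define the non-negative quantity
\[
V=\begin{cases}
\frac12\|\alpha-\bar\alpha\|^2+\frac12\|v\|^2&\text{if }q=1,\\[2pt]
\frac14\sum_j\big(\bar\alpha_j\log(\bar\alpha_j/\alpha_j)-\bar\alpha_j+\alpha_j\big)&\text{if }q=2 .
\end{cases}
\]
When $q=2$ we have $\dot\alpha_j=-4\alpha_j\,\partial_{\alpha_j}L_t$, so $\alpha_j$ stays positive. In both cases $V_0=O_P(1)$; for $q=2$ this uses that $\log(m\alpha_j(0))$ has a fixed integrable law. In both cases, by convexity,
\[
\dot V_t=\big\langle(\bar\alpha,0)-(\alpha_t,v_t),\,\nabla L_t(\alpha_t,v_t)\big\rangle\leq L_t(\bar\alpha,0)-F_\lambda(\theta_t).
\]
Integrating, and using that the objective is non-increasing, we get
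\[
\sup_{t\geq t_1}F_\lambda(\theta_t)\leq\varepsilon/2+V_0/t_1+o_P(1).
\]
Take $t_1$ large and then $m$ large. For every $\varepsilon>0$, it follows that $\lim_{t\to\infty}F_\lambda(\theta_t)\leq\varepsilon$ with probability tending to one.

\paragraph{Second step: a small risk requires all of $H$.}
For a unit vector $w\in H$, every function that is invariant along $w$ has risk at least
\[
\rho(w)=\tfrac14\,\E\Big[\big(f^*(x)-f^*(x+(\tilde\xi-w^\top x)w)\big)^2\Big],
\]
where $\tilde\xi\sim\mathcal N(0,1)$ is independent of $x$. Indeed, $2\rho(w)$ is the mean conditional variance of $f^*$ given the projection of $x$ onto $w^\perp$. The function $\rho$ is continuous, and it is positive because $H$ is the index space of $f^*$.

We may assume that $\varepsilon<\min\rho$. An adapted network with risk at most $\varepsilon$ then has index space $H$. If the network has no skip connection and its active neurons lie in $H$, they span $H$. Together with Theorem~\ref{th:flow}, this proves (i) and the statement on~\eqref{S}.

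\paragraph{Third step: plain networks and the target $\|x^H\|$.}
By Theorem~\ref{th:flow}(iv), it remains to find a positive lower bound, independent of $m$, on the risk of networks whose directions $u_j=b_j/\|b_j\|$ make pairwise angles below $2\pi/3$.

Fix a great circle in $H$. Let $A$ be the set of its points at angle at most $\pi/6$ from some $u_j$. The closed sets $A$ and $-A$ are disjoint, since a common point would give two neurons at angle at least $2\pi/3$. By connectedness they do not cover the circle. So there is a unit $w\in H$ at angle greater than $\pi/6$ from all the $\pm u_j$.

Fix a smooth even function $\chi\geq0$ with $\chi(1)>0$ and $\chi(t)=0$ for $|t|\leq\cos(\pi/6)$. Every smooth even function on the sphere is the cosine transform of an even continuous function~\cite[Section~3.5]{schneider}. Hence there is an even $\zeta_w\in L^2$ such that
\[
\E[\zeta_w(x)\,\sigma(u^\top x)]=\chi(u^\top w)\qquad\text{for all unit vectors }u .
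\]
By rotation invariance, we can take $\|\zeta_w\|_{L^2}=C$ independent of $w$. By the choice of $w$, we have $\E[\zeta_wf_\theta]=0$. On the other hand, $\|x^H\|$ is a positive multiple of the average of $\sigma(u^\top x)$ over the unit sphere of $H$. So $\E[\zeta_wf^*]=c>0$, with $c$ independent of the unit vector $w\in H$.

By the Cauchy--Schwarz inequality, $F(\theta)\geq c^2/(2C^2)$. Taking $\varepsilon$ below this value completes the proof.\qed

\end{document}
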